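# Exponential and Factorial Coupling Margins for Stochastic Non-triangular Interconnected Systems with Unknown Sensor Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much non-triangular coupling a network of integrator chains can tolerate, and how the answer depends on the sensor. All subsystems have order $n\ge6$, and their drift and diffusion uncertainties grow linearly in the state with a common gain $\hbar$. The margin is the supremum of the gains for which a deterministic causal controller achieves uniform mean-square exponential stability. Let $\beta=e^{2G/\pi}=1.7916\ldots$, where $G$ is Catalan's constant. Up to polynomial factors in $n$, the margin is $\beta^{-n}$ for arbitrary state feedback and $\beta^{-2n}$ for decentralized linear time-invariant output feedback with an exact sensor. Any fixed sensitivity error $\bar\theta\in(0,1)$ makes the latter margin factorially small. Up to exponential factors, it becomes $n^{-n}$ for a constant sensitivity and $n^{-2n}$ for a time-varying one. Under time-varying sensitivity, periodic and self-triggered sampling with a fixed dwell time also suffer a factorial loss, even with nonlinear control. A decentralized controller triggered by zero crossings of the output, with the same dwell time and exact event timing, recovers an exponential margin.

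## I. Introduction

A chain of integrators with lower-triangular uncertainty can be stabilized by linear output feedback for any known linear growth rate [2]. Interconnections often destroy the triangular structure, since every equation may then be perturbed by every state. Sufficient conditions for stabilizing such systems have been obtained by gain scaling [3] and by decentralized backstepping [4]. They describe what a particular design achieves and leave open what is achievable.

A second source of uncertainty is the sensor, whose sensitivity may be unknown and may vary with time. The dual-domination method of [5] accommodates a small sensitivity error. Later work covers stochastic plants [6] and large errors [7]. For triangular plants, an inaccurate sensor can thus be compensated by larger gains.

Sun, Song and Lv [1] combine non-triangular coupling, stochastic disturbances, unknown sensitivity and event-triggered communication in one model. Their theorems state no restriction on the coupling gains, but the constants in their gain recipe depend on the gains being chosen. Some restriction is unavoidable, because a unit-gain coupling $-x_2$ in the first equation freezes $x_1$. This raises the question studied here: *how large can the coupling be, and how much of that allowance is lost to the sensor?*

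The limits of arbitrary feedback under nonparametric uncertainty were first determined for scalar discrete-time plants [8]. In high dimension, [9] proves exponential lower bounds for learning to control. The work [10] constructs exponentially close discrete-time plants that no static gain stabilizes simultaneously. The closest analytic results are due to Kalyabin. He showed that the optimal extension operator for the Sobolev space $W_2^n$ on the half-line has norm $e^{4Gn/\pi+o(n)}$ [11]. He also found the growth rate of the least Sobolev norm with prescribed initial derivatives [12], which is a linear-quadratic cost for the unperturbed chain. The constant $\beta$ is therefore known in that setting. We know of no earlier matching bounds for the coupling margin, or for its dependence on the sensor.

Our results, for the model and stability notion of Section II, are summarized below. The sensitivity error $\bar\theta\in(0,1)$ and the dwell time $h>0$ are fixed as $n$ grows. No bound depends on the number of subsystems.

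| Controller | Measurement | Margin |
|---|---|---|
| Any causal | Full state | $n^{O(1)}\beta^{-n}$ |
| Linear time-invariant (LTI) | Exact output | $n^{O(1)}\beta^{-2n}$ |
| LTI | Constant unknown sensitivity | $e^{O(n)}n^{-n}$ |
| LTI | Time-varying sensitivity | $e^{O(n)}n^{-2n}$ |
| Any periodic or self-triggered | Time-varying sensitivity | at most $e^{O(n)}n^{-n}$ |
| Event-triggered | Time-varying sensitivity | $e^{-\Theta(n)}$ |

Three difficulties have to be overcome.

(i) *Arbitrary controllers.* A nonlinear controller has no transfer function, and it can weaken the coupling by shrinking the state. We compare two trajectories that receive opposite pushes and apply a Wronskian estimate to their difference.

(ii) *Interaction of the uncertainties.* The sensitivity can turn a slow signal into a fast one, and the coupling can turn it back. We construct this mechanism exactly and combine it with Tannenbaum's conformal mapping for uncertain gains [13].

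(iii) *Limited information.* A scheduled sample carries a bounded amount of information, which we quantify by a volume argument from data-rate theory [14]. A zero of the output, however, does not depend on the sensitivity. Reconstruction from crossings [15], observation from signs [16] and the information carried by event times [17] are established ideas. We show that they can be used here at a cost that is only exponential in $n$.

## II. Problem Formulation and Preliminaries

Following [1], consider $N\ge1$ subsystems of a common order $n\ge6$:
$$
\begin{aligned}
dx_{i,k}&=\Big(x_{i,k+1}+\sum_{j=1}^N f_{ij,k}(x_j,u_j,t)\Big)dt+\phi_{i,k}^T(x_i,t)\,dw_i,\quad k=1,\dots,n,\\
y_i&=\theta_i(t)\,x_{i,1}.
\end{aligned}\tag{1}
$$
Here $x_i\in\mathbb R^n$ is the state, $x_{i,n+1}$ stands for the input $u_i$, and $w_i$ is a standard Wiener process.

**Assumption 1.** The unknown functions $f_{ij,k}$ and $\phi_{i,k}$ are measurable in $t$ and locally Lipschitz in their other arguments, uniformly in $t$. In the Euclidean norm,
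$$
|f_{ij,k}|\le\hbar_{ij,k}\|x_j\|,\qquad \sum_{j=1}^N\hbar_{ij,k}\le\hbar,\qquad \|\phi_{i,k}\|\le\hbar\|x_i\|.\tag{2}
$$

**Assumption 2.** Each $\theta_i$ is measurable and satisfies $|\theta_i(t)-1|\le\bar\theta<1$.

Controllers are deterministic and causal, start from a fixed memory, and produce locally integrable inputs and unique solutions. In particular, uncertainties that agree up to time $t$ give solutions that agree up to time $t$.

A controller *tolerates* $\hbar$ if there are $c,\lambda>0$ such that
$$
\max_i E\|x_i(t)\|^2\le c\,e^{-\lambda t}\max_i\|x_i(0)\|^2,\qquad t\ge0,\tag{3}
$$
for all initial states and all uncertainties obeying Assumptions 1–2. LTI controllers are finite-dimensional. For them we require (3) for the whole closed-loop state, from arbitrary initial conditions.

The *margin* of a class of controllers is the supremum of the gains tolerated by its members. We study five margins.

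- $\hbar_n^{\rm sf}$: arbitrary state feedback, possibly centralized.
- $\hbar_n^{\rm lti}(\bar\theta)$: decentralized LTI output feedback.
- $\hbar_n^{\rm con}(\bar\theta)$: the same class, when the $\theta_i$ are unknown constants.
- $\hbar_n^{\rm tt}(\bar\theta,h)$: decentralized *time-triggered* control. The output is received at instants at least $h$ apart, each determined by the earlier samples. This includes periodic and self-triggered sampling. The input is otherwise unrestricted.
- $\hbar_n^{\rm et}(\bar\theta,h)$: decentralized *event-triggered* control. The sensor monitors its output and transmits at instants at least $h$ apart. The input is piecewise constant, with updates at least $h$ apart.

In the last two classes, all devices share a clock and transmission is instantaneous.

Throughout,
$$
G=\int_1^\infty\frac{\ln\nu}{1+\nu^2}\,d\nu=\frac12\int_0^\infty\frac{t\,dt}{\cosh t},\qquad \beta=e^{2G/\pi}.
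$$
We write $\mathrm j=\sqrt{-1}$ and $\mathbb C_+=\{\operatorname{Re}s>0\}$. The letter $C$ denotes absolute constants, and $A$ is the system matrix of the unperturbed chain. When one subsystem is considered, we drop the index $i$ and write $f_k$ for the total coupling in its $k$th equation.

We need two lemmas for the impossibility results and one for the designs.

**Lemma 1.** Let $p\ge1$ be an integer, and let $U,V$ be holomorphic in $\mathbb C_+$ with
$$
|U(s)|\le M\frac{|s|^{1+p}}{\operatorname{Re}s},\qquad |V(s)|\le M\frac{|s|^{1-p}}{\operatorname{Re}s}.\tag{4}
$$
If $U+V$ is the Laplace transform of a probability measure on $[0,1/4]$, then $\beta^{2p}\le Cp^2M$.

*Proof.* See Appendix I.

**Lemma 2.** Let $\zeta$ be holomorphic in $\mathbb C_+$ with $|\zeta|<1$. Let $p>0$, $0<\zeta_1<1$, $0<\sigma_0\le3a$ and $\Omega\ge36a$. Suppose that
$$
|\zeta(\sigma)-\zeta_1|\le e^{-p}\ \ (0<\sigma\le a),\qquad |\zeta(\sigma_0+\mathrm j\nu)|\le e^{-p}\ \ (|\nu|\ge\Omega).
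$$
Then $p\sqrt{a/\Omega}\le4\ln(3/\zeta_1)$.

*Proof.* See Appendix II.

**Lemma 3.** Let each subsystem have a local LTI controller whose nominal closed-loop matrix is Hurwitz. Write $v=(\theta-1)x_1$ for the sensor error. Suppose that:

- every nominal transfer function from $f_k$ or $v$ to a coordinate $x_l$ has modulus at most $\Gamma\min\{1,1/|\nu|\}$ at $s=\mathrm j\nu$;
- $\bar\theta$ times the $H_\infty$ norm from $v$ to $x_1$ is at most $\gamma<1$.

Then the controllers tolerate $\hbar$ whenever
$$
2n^{3/2}\,\Gamma\hbar\Big(1+\frac{\bar\theta\,\Gamma}{1-\gamma}\Big)<1.\tag{5}
$$
For local state feedback the same holds with $v$ omitted and $\bar\theta=\gamma=0$.

*Proof.* See Appendix III.

**Remark 1.** The diffusion bound in (2) need not be triangular. It covers the bound of [1] when the constants $\ell_{i,k}$ there are at most $\hbar/\sqrt n$. All our upper bounds use $\phi=0$ and perturb one subsystem by its own state. They therefore also hold for a single deterministic plant.

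## III. State-feedback Control

Let $B(s)=\sum_{m=0}^nb_ms^m$ be the Butterworth polynomial, that is, the monic Hurwitz polynomial with $|B(\mathrm j\nu)|^2=1+\nu^{2n}$. Its coefficients are positive. Poisson's formula and $|B(\mathrm j\nu)|\le\sqrt2\max\{1,|\nu|^n\}$ give
$$
B(1)=\exp\Big(\frac1\pi\int_{\mathbb R}\frac{\ln|B(\mathrm j\nu)|}{1+\nu^2}\,d\nu\Big)\le\sqrt2\,\beta^n.\tag{6}
$$
Consider the decentralized static law
$$
u_i=-\sum_{m=0}^{n-1}b_m\,x_{i,m+1}.\tag{7}
$$
The next theorem shows that no adaptive, switching or centralized scheme improves on (7) by more than a polynomial factor.

**Theorem 1.** For system (1) under Assumption 1, the following statements hold.

i) The controller (7) tolerates $\hbar=\tfrac13n^{-3/2}\beta^{-n}$.

ii) $\hbar_n^{\rm sf}\le Cn^2\beta^{-n}$.

*Proof.* **Part I. Sufficiency.** If only $f_k$ acts, the Laplace transforms satisfy
$$
\hat x_{m+1}=s^m\hat x_1-\mathbf 1_{\{m\ge k\}}s^{m-k}\hat f_k,\qquad 0\le m\le n,
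$$
and (7) reads $\sum_{m=0}^nb_m\hat x_{m+1}=0$. The transfer function from $f_k$ to $x_l$ is therefore
$$
\frac{s^{l-1-k}}{B(s)}\sum_{m\ge k}b_ms^m\quad(l\le k),\qquad -\frac{s^{l-1-k}}{B(s)}\sum_{m<k}b_ms^m\quad(l>k).
$$
Each numerator is a polynomial of degree at most $n-1$ whose coefficients have absolute sum at most $B(1)$. Since $|B(\mathrm j\nu)|\ge\max\{1,|\nu|^n\}$, Lemma 3 applies with $\Gamma=B(1)$. Statement i) follows from (6).

**Part II. Necessity.** Suppose that a controller tolerates $\hbar>0$. Then $\hbar<1$, because $f_1=-x_2$ freezes $x_1$. Put $p=\lfloor n/2\rfloor-1$ and fix an initial state with $x_1(0)\ne0$. Consider only the couplings
$$
f_{p+1}=\varepsilon(t)\,\hbar\|x\|,
$$
where $\varepsilon$ takes values in $\{0,\pm1\}$ and has finitely many switches.

Let $R$ be the supremum of $\max_{l\le n-1}|x_l(t)|$ over these couplings and over $t\ge0$. By (3), $0<R<\infty$. Choose a coupling and a time $t_0$ for which
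$$
r:=\max_{l\le n-1}|x_l(t_0)|\ge R/2.
$$

Continue this coupling after $t_0$ in two ways. Set $\varepsilon=\pm1$ until $\int_{t_0}^t\|x\|\,d\tau$ reaches $r/8$, and set $\varepsilon=0$ afterwards. During such a push, $|\dot x_l|\le2\|x\|$ for $l\le n-1$, so these coordinates move by at most $r/4$. Hence $\|x\|\ge r/2$, and the push ends within time $1/4$, whatever the controller does.

Denote the two solutions by $x^\pm$, and move the time origin to $t_0$. Put $d=x^+-x^-$ and $g=f_{p+1}^+-f_{p+1}^-$. The function $g$ is nonnegative, is supported in $[0,1/4]$, and has integral $\hbar r/4$. Moreover, $d(0)=0$ and $|d_l|\le2R\le4r$ for $l\le n-1$. In particular, $|\hat d_l(s)|\le4r/\operatorname{Re}s$ for these $l$.

Since $2p+1\le n-1$, the first $2p$ state equations do not contain the input. They give
$$
\hat g=s^{1+p}\hat d_1-s^{1-p}\hat d_{2p+1}.
$$
After division by $\hbar r/4$, Lemma 1 applies with $M=16/\hbar$. Thus $\hbar\le Cp^2\beta^{-2p}$. As $2p\ge n-3$, statement ii) follows. ∎

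**Remark 2.** The exponential bound is not caused by loss of controllability. For $\lambda\in\mathbb C$, the Gram matrix of the rows of $[A-\lambda I,\ e_n]$ is tridiagonal. Its least eigenvalue is $1+|\lambda|^2-2|\lambda|\cos\frac{\pi}{n+1}\ge\sin^2\frac{\pi}{n+1}$. Every constant linear perturbation of one chain with $\hbar<n^{-1/2}\sin\frac{\pi}{n+1}$ is therefore controllable.

## IV. Decentralized Linear Output-feedback Control

For a local controller $u=-K(s)y$, put $T=K/(s^n+K)$ and $S=1-T$. The nominal transfer functions are
$$
f_k\to x_l:\ \begin{cases}s^{l-1-k}S,&l\le k,\\-s^{l-1-k}T,&l>k,\end{cases}\qquad\quad v\to x_l:\ -s^{l-1}T.\tag{8}
$$

Let $D$ be a Hurwitz polynomial with positive coefficients and degree $m\ge2n-1$. Split it as $D=D_-+s^nD_+$ with $\deg D_-<n$, and take
$$
K=D_-/D_+.\tag{9}
$$
This controller is proper, its closed-loop polynomial is $D$, and $T=D_-/D$. We use
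$$
D(s)=\begin{cases}B(s)^2,&\bar\theta=0,\\ (s+1)(s+\omega)^{n-1}(1+\omega s)^{n-1},&0<\bar\theta<1,\end{cases}\tag{10}
$$
where $\omega=r^2/n$ and $r=\min\{1,\tfrac14\ln(1/\bar\theta)\}$.

**Theorem 2.** For system (1) under Assumptions 1–2, the following statements hold. In ii) and iii), $0<\bar\theta<1$ and the constants $c_1,c_2>0$ depend only on $\bar\theta$.

i) $\tfrac15n^{-3/2}\beta^{-2n}\le\hbar_n^{\rm lti}(0)\le Cn^2\beta^{-2n}$.

ii) $(c_1/n)^{n}\le\hbar_n^{\rm con}(\bar\theta)\le(c_2/n)^{n}$.

iii) $(c_1/n)^{2n}\le\hbar_n^{\rm lti}(\bar\theta)\le(c_2/n)^{2n}$.

The lower bounds are achieved by (9)–(10).

*Proof.* We first analyze the design and then prove the three upper bounds in turn.

**Part I. Sufficiency.** Under (9), each function in (8) is a polynomial divided by $D$. That polynomial has degree at most $m-1$, and its coefficients have absolute sum at most $D(1)$. If $|D(\mathrm j\nu)|\ge\mu\max\{1,|\nu|^m\}$, we may therefore take $\Gamma=D(1)/\mu$ in Lemma 3.

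For $D=B^2$ we have $\mu=1$ and $\Gamma\le2\beta^{2n}$. This proves the lower bound in i).

For the second choice in (10), $\mu=\omega^{n-1}$ is admissible and $D(1)\le2e^2$. Hence $\Gamma\le15(n/r^2)^{n-1}$. To bound $T$, consider the Laurent polynomial
$$
F(s)=D(s)/s^{n-1}=(1+s)(1+\omega/s)^{n-1}(1+\omega s)^{n-1}.
$$
Let $F_+$ collect its positive powers and $F_-$ the remaining ones. Then $T=F_-/F$ and $S=F_+/F$. All coefficients are positive, and
$$
|F(\mathrm j\nu)|\ge1,\qquad F_-(r)\ge1,\qquad F(r)\le e^{3r}.
$$
For $|\nu|\ge r$ this gives $|T(\mathrm j\nu)|\le F_-(r)\le e^{3r}$. For $|\nu|\le r$ it gives $|T(\mathrm j\nu)|\le1+F_+(r)\le e^{3r}$. Since $\bar\theta\le e^{-4r}$, we can take $\gamma=e^{-r}$. Condition (5) now yields the lower bound in iii).

If $\theta$ is constant, absorb it into the controller. The closed-loop polynomial becomes
$$
\theta D_-+s^nD_+=D\,\big(1+(\theta-1)T\big).
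$$
It is Hurwitz, and its modulus on the imaginary axis is at least $(1-\gamma)|D|$. Lemma 3 then applies with no sensor error and with $2\Gamma/(1-\gamma)$ in place of $\Gamma$. Its constants are uniform over the compact range of $\theta$. This proves the lower bound in ii).

**Part II. Necessity for an exact sensor.** Let an LTI controller tolerate $\hbar>0$. As before, $\hbar<1$. From now on, put $p=n-3$.

Fix $0<\nu\le1$ with $H:=S(\mathrm j\nu)/(\mathrm j\nu)^n\ne0$. Choose real $\alpha_1,\alpha_2$ with $(\alpha_1+\mathrm j\nu\alpha_2)H=1$. By (8), the coupling $f_n=\alpha_1x_1+\alpha_2x_2$ sustains an oscillation of frequency $\nu$. Its gain is at most $1/(\nu|H|)$ and must exceed $\hbar$. Hence $|S(\mathrm j\nu)|\le\nu^{n-1}/\hbar$.

For $\nu\ge1$, the same argument with $f_1=\alpha_1x_{n-1}+\alpha_2x_n$ gives $|T(\mathrm j\nu)|\le\nu^{-p}/\hbar$.

The functions $S/s^p$ and $s^pT$ occur in (8) up to sign, so they are bounded and holomorphic in $\mathbb C_+$. Using $S+T=1$ at the remaining frequencies, and then the maximum principle, we obtain
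$$
|S(s)|\le\frac2\hbar|s|^{p},\qquad|T(s)|\le\frac2\hbar|s|^{-p},\qquad s\in\mathbb C_+.\tag{11}
$$
Apply Lemma 1 with $U=S$, $V=T$, $M=2/\hbar$ and the unit mass at $0$. This proves the upper bound in i).

**Part III. Necessity for a constant sensitivity.** Reducing $\bar\theta$ can only enlarge the margins, so assume $\bar\theta\le1/4$. Put
$$
\eta=\min\{(\hbar/12)^{1/p},\,1/5\},\qquad\Lambda=11\ln(6/\bar\theta).
$$
Stability for every constant $\theta$ requires $1+(\theta-1)T\ne0$ in $\mathbb C_+$. Thus $\bar\theta T$ omits $(-\infty,-1]\cup[1,\infty)$. As in [13], the function
$$
\zeta=\frac{\bar\theta T}{1+\sqrt{1-\bar\theta^2T^2}}
$$
maps $\mathbb C_+$ holomorphically into the unit disc. Let $\zeta_1\ge\bar\theta/2$ be the value corresponding to $T=1$. The function $t/(1+\sqrt{1-t^2})$ has derivative less than one on $[0,1/2]$. Therefore
$$
|\zeta|\le\min\{1,\bar\theta|T|\},\qquad|\zeta(\sigma)-\zeta_1|\le|S(\sigma)|\ \text{ if }\sigma>0,\ |S(\sigma)|\le1.\tag{12}
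$$

By (11), $|S(s)|\le(|s|/\eta)^p$ and $|T(s)|\le(\eta|s|)^{-p}$. Lemma 2 applies with $a=\sigma_0=\eta/e$ and $\Omega=e/\eta$, and gives $\eta\le\Lambda/p$. When $p>5\Lambda$, it follows that
$$
\hbar\le12(\Lambda/p)^p.
$$
The finitely many other orders are covered by $\hbar<1$. This proves the upper bound in ii).

**Part IV. Necessity for a time-varying sensitivity.** Keep the notation of Part III. We claim that
$$
\hbar\,(\nu/\sigma)^p\,|S(\sigma)|\,|\zeta(\sigma+\mathrm j\nu)|\le12,\qquad0<\sigma\le\nu.\tag{13}
$$
Put $s=\sigma+\mathrm j\nu$, and drive the nominal loop by
$$
v=e^{\sigma t}\cos\nu t,\qquad f_p=f_*e^{\sigma t},\qquad f_*=\hbar\nu^p|T(s)|/6.
$$
Take the particular solution in which every state has the form $g=a_0e^{\sigma t}+\operatorname{Re}(a_1e^{st})$. By (8), the coordinate $x_l$ has $|a_1|=|s|^{l-1}|T(s)|$, and
$$
x_1=e^{\sigma t}\Big(f_*\sigma^{-p}S(\sigma)-\operatorname{Re}\big(T(s)e^{\mathrm j\nu t}\big)\Big).
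$$

The operator $\partial_t-\sigma$ annihilates $e^{\sigma t}$ and multiplies $e^{st}$ by $\mathrm j\nu$. As $\sigma\le\nu$,
$$
|a_1|e^{\sigma t}\le\frac{|(\partial_t-\sigma)g|}{\nu}+\frac{|(\partial_t-\sigma)^2g|}{\nu^2}\le2|g|+\frac{3|\dot g|}{\nu}+\frac{|\ddot g|}{\nu^2}.
$$
Only the $p$th equation is perturbed, and $p\ge3$. Hence both $(x_1,x_2,x_3)$ and $(x_{p+1},x_{p+2},x_{p+3})$ have the form $(g,\dot g,\ddot g)$. Use the first triple if $\nu\le1$ and the second if $\nu\ge1$. In either case,
$$
\nu^p|T(s)|e^{\sigma t}\le6\|x(t)\|.
$$
Along this solution, $f_p$ is therefore produced by an admissible coupling $\varepsilon(t)\hbar\|x\|$ with $|\varepsilon|\le1$.

Suppose that $f_*\sigma^{-p}|S(\sigma)|\ge1/\bar\theta+|T(s)|$. Then $|x_1|\ge e^{\sigma t}/\bar\theta$, so $\theta=1+v/x_1$ is an admissible sensitivity. We would have an exponentially growing closed-loop solution, contrary to (3). Consequently,
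$$
\hbar(\nu/\sigma)^p|S(\sigma)|\,\frac{\bar\theta|T(s)|}{1+\bar\theta|T(s)|}<6.
$$
Since $\min\{1,t\}\le2t/(1+t)$ for $t\ge0$, claim (13) follows from (12).

Now define $\kappa>0$ by
$$
\kappa^{-p}=\max_{\sigma>0}\ \sigma^{-p}\min\{1,|S(\sigma)|\}.
$$
The maximum is positive and attained, because $S$ has a zero of order at least $n>p$ at the origin and $S(\infty)=1$. Any maximizer $\sigma_0$ satisfies $\sigma_0\le\kappa$.

By definition, $|S(\sigma)|\le e^{-p}$ for $0<\sigma\le\kappa/e$. By (13) and conjugate symmetry,
$$
|\zeta(\sigma_0+\mathrm j\nu)|\le\Big(\frac{\kappa}{\eta|\nu|}\Big)^p,\qquad|\nu|\ge\sigma_0.
$$
Apply Lemma 2 with $a=\kappa/e$ and $\Omega=e\kappa/\eta$, noting that $\Omega/a\ge5e^2>36$. It gives $\sqrt\eta\le\Lambda/p$. Thus
$$
\hbar\le12(\Lambda/p)^{2p}\qquad\text{when }p>5\Lambda,
$$
and the upper bound in iii) follows as in Part III. ∎

**Remark 3.** The observer and continuous controller of [1], like those of [5], form an LTI controller. For fixed $\bar\theta>0$, no choice of their gains tolerates more than $(c_2/n)^{2n}$. Part IV explains the squaring. The coupling acts on $x_1$ at low frequency, and the sensitivity moves that signal to high frequency, where it is amplified again.

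## V. Decentralized Event-triggered Output-feedback Control

In this section, $a\lesssim b$ means $a\le C_h^{\,n}b$ for some constant $C_h$ that depends only on the dwell time $h$. For example, $\|e^{At}\|\le e^{|t|}\lesssim1$ when $|t|\le5nh$. We write $JQ=(Q,\dot Q,\dots,Q^{(n-1)})^T$.

### A. Design of a Zero-crossing Triggering Mechanism

The design uses interpolation and steering over times of order $n$.

**Lemma 4.** Put $L=e^{2(5+1/h)n}$.

a) Let $Q$ be a polynomial of degree at most $m\le n$. Let $t_0<\dots<t_m$ in $[0,5nh]$ be at least $h$ apart. Then $Q$ and all its derivatives are bounded on $[0,5nh]$ by $L\max_l|Q(t_l)|$.

b) For $\xi,\xi'\in\mathbb R^n$, exactly one input that is constant on each of $n$ consecutive intervals of length $h$ steers the nominal chain from $\xi$ to $\xi'$. It is linear in $(\xi,\xi')$ and satisfies $|u|\lesssim\|\xi\|+\|\xi'\|$.

*Proof.* See Appendix IV.

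For $l=0,\dots,n-1$, put $\tau_l=(2n+2l+1)h$ and $I_l=[\tau_l-h/2,\ \tau_l+h/2]$. Define the probe
$$
q(t)=\frac{2^n}{h^n(n-1)!}\prod_{l=0}^{n-1}(t-\tau_l).\tag{14}
$$
At either end of $I_l$, the product has modulus at least $\frac12h^n\,l!\,(n-1-l)!\ge2^{-n}h^n(n-1)!$. Thus $q$ has opposite signs and modulus at least one at the two ends of each window $I_l$. Also, $|q|\le(10n)^n/(n-1)!\lesssim1$ on $[0,5nh]$. By Lemma 4a), its derivatives are $\lesssim1$ there as well.

All subsystems repeat the following cycle of length $5nh$. Time is measured from the start of the cycle.

1. On $[0,nh)$, apply $u=0$ and transmit $y(lh)$ for $0\le l<n$. Set
$$
Y=\frac{\max_l|y(lh)|}{1-\bar\theta},\qquad\rho=(2L+2)Y.
$$
2. On $[nh,2nh)$, apply the input of Lemma 4b) that steers $0$ to $\rho Jq(2nh)$.
3. On $[2nh,4nh)$, apply the constant input $\rho q^{(n)}$. The sensor transmits once in each window, at
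$$
t_l=\min\big(\{t\in I_l:y(t)=0\}\cup\{\tau_l+h/2\}\big).\tag{15}
$$
4. Let $\hat Q$ be the polynomial of degree less than $n$ with $\hat Q(t_l)=-\rho q(t_l)$ for all $l$. On $[4nh,5nh)$, apply the input that steers $J(\hat Q+\rho q)(4nh)$ to $0$.

### B. Discussion of the Mechanism

The magnitudes measured in Step 1 are corrupted by $\theta$, but they only set the size of the probe. The state is reconstructed from the instants (15). The zeros of $y$ are those of the continuous process $x_1$, so these instants are well-defined stopping times that carry no sensitivity error.

The windows are separated by gaps of length $h$, and the input changes only at multiples of $h$. The dwell time therefore holds in both channels on every sample path.

### C. Comparison with Time-triggered Control

**Theorem 3.** Consider system (1) under Assumptions 1–2, with $0<\bar\theta<1$ and $h>0$. The following statements hold.

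i) The controller of Section V-A tolerates $\hbar=(1-\bar\theta)c_h^{\,n}$, where $c_h>0$ depends only on $h$. Moreover,
$$
(1-\bar\theta)\,c_h^{\,n}\le\hbar_n^{\rm et}(\bar\theta,h)\le Cn^2\beta^{-n}.
$$

ii) For time-triggered controllers, linear or not,
$$
\hbar_n^{\rm tt}(\bar\theta,h)\le\Big(\frac{\pi\ln(7/\bar\theta)}{(n-\pi)h}\Big)^n.
$$

*Proof.* **Part I. A pathwise estimate.** Fix a subsystem and a cycle, and write
$$
x(t)=e^{At}x(0)+\chi(t)+d(t).
$$
Here $\chi$ is the nominal response to the applied input, and $d$ is the response to the coupling and diffusion terms. Both start at zero. Put $\Delta=\sup_{t\le5nh}\|d(t)\|$. The free response equals $JQ(t)$ for a polynomial $Q$ of degree less than $n$.

In Step 1 we have $\chi=0$, so $|Q(lh)|\le Y+\Delta$. Lemma 4a) gives $|Q|\le L(Y+\Delta)$ throughout the cycle. In Step 3,
$$
x_1=Q+\rho q+d_1.
$$
There are two cases.

- If $\Delta<Y$, then $|Q+d_1|<\rho$. Hence $x_1$ changes sign in every window, and $x_1(t_l)=0$. It follows that $|\hat Q(t_l)-Q(t_l)|=|d_1(t_l)|\le\Delta$.
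- If $\Delta\ge Y$, then both $|\hat Q(t_l)|=\rho|q(t_l)|$ and $|Q(t_l)|$ are $\lesssim\Delta$.

In either case, Lemma 4a) gives $\|J(Q-\hat Q)\|\lesssim\Delta$. By Step 4,
$$
x(5nh)=J(Q-\hat Q)(5nh)+d(5nh).
$$
Furthermore, $Y\lesssim(\|x(0)\|+\Delta)/(1-\bar\theta)$, and Lemma 4 gives $|u|\lesssim Y$ throughout the cycle. We conclude that
$$
\|x(5nh)\|\lesssim\Delta,\qquad\sup_{t\le5nh}\|x(t)\|\lesssim\frac{\|x(0)\|+\Delta}{1-\bar\theta}.\tag{16}
$$

**Part II. Stability of the network.** Let $R$ and $R'$ be the values of $\max_i(E\|x_i\|^2)^{1/2}$ at the start and end of a cycle. Put
$$
X=\max_i\Big(E\sup_{t\le5nh}\|x_i(t)\|^2\Big)^{1/2}.
$$
The input on each step is known at the start of that step. It vanishes in Step 1 and is afterwards bounded by a multiple of the samples taken there. By (2) and the standard moment estimate under linear growth, the solution exists and $X$ is finite whenever $R$ is finite.

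The process $e^{-At}d_i(t)$ is the sum of a Lebesgue integral and an Itô integral. Minkowski's inequality, Doob's inequality and (2) give $(E\Delta_i^2)^{1/2}\lesssim\hbar X$. By (16), there is $C_h\ge1$ such that
$$
X\le\frac{C_h^{\,n}}{1-\bar\theta}(R+\hbar X),\qquad R'\le C_h^{\,n}\hbar X.
$$
If $\hbar\le\frac14(1-\bar\theta)C_h^{-2n}$, then $X\le2C_h^{\,n}R/(1-\bar\theta)$ and $R'\le R/2$. Iterating over the cycles proves (3).

When $\theta\equiv1$, any event-triggered controller is a causal state feedback. The upper bound in i) therefore follows from Theorem 1.

**Part III. Time-triggered controllers.** Take $f_n=\hbar x_1$. The eigenvalues of the plant are $\hbar^{1/n}e^{2\pi\mathrm jk/n}$. Let $\mathcal E$ be its unstable subspace. The free flow expands volume in $\mathcal E$ at the rate
$$
H=\hbar^{1/n}\sum_{|k|<n/4}\cos\frac{2\pi k}n\ge\hbar^{1/n}\Big(\frac n\pi-1\Big),
$$
where the inequality follows by comparing the sum with its integral.

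Let $\mathcal K_0$ be the unit ball of $\mathcal E$. We construct sample values and convex bodies $\mathcal K_0\supset\mathcal K_1\supset\cdots$ such that every initial state in $\mathcal K_l$ produces the first $l$ values under some admissible sensitivity.

Given these $l$ values, the next sampling instant and the input up to it are fixed. The value $Z$ of $x_1$ at that instant is thus an affine function on $\mathcal K_l$. If it is constant, report that constant and keep $\mathcal K_{l+1}=\mathcal K_l$.

Otherwise, give $\mathcal K_l$ the uniform probability. Changing sign if necessary, assume $P(Z>0)\ge1/2$. Marginals of log-concave functions are log-concave [18], so
$$
\psi(t)=-\ln P(Z>t\mid Z>0)
$$
is convex for $t\ge0$, with $\psi(0)=0$. Choose $a>0$ with $\psi(a)=1$, and put $\varkappa=(1+\bar\theta)/(1-\bar\theta)\ge1+2\bar\theta$. Convexity gives $\psi(\varkappa a)\ge\varkappa$, and so
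$$
P(a\le Z\le\varkappa a)\ge\tfrac12(e^{-1}-e^{-\varkappa})\ge\frac{1-e^{-2}}{2e}\,\bar\theta\ge\frac{\bar\theta}7.
$$
Report $y=(1+\bar\theta)a$. This value is consistent with every $Z\in[a,\varkappa a]$. Let $\mathcal K_{l+1}$ be the corresponding slice of $\mathcal K_l$.

At most $1+t/h$ samples are taken by time $t$. The states then consistent with the reports therefore contain a set, in a translate of $\mathcal E$, of volume at least
$$
e^{Ht}(\bar\theta/7)^{1+t/h}\operatorname{vol}\mathcal K_0.
$$
By (3) this volume is bounded in $t$. Hence $Hh\le\ln(7/\bar\theta)$, which proves ii). ∎

**Remark 4.** In [1], event triggering serves to save communication. Theorem 3 shows that it also improves robustness. For fixed $\bar\theta\in(0,1)$ and $h>0$, the ratio $\hbar_n^{\rm et}/\hbar_n^{\rm tt}$ is at least $e^{-O(n)}n^n$. For large $n$, the event-triggered scheme also tolerates more coupling than any decentralized LTI controller that receives the output continuously.

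## VI. Numerical Illustration

We evaluate the guarantees of Lemma 3 for $n=6$. The Butterworth coefficients are approximately $1,\ 3.864,\ 7.464,\ 9.142,\ 7.464,\ 3.864,\ 1$. Their sum is $B(1)\approx33.80$, already close to $\beta^6\approx33.07$. For every $N$, condition (5) certifies $\hbar=1.0\times10^{-3}$ under state feedback and $\hbar=2.9\times10^{-5}$ under output feedback with an exact sensor. The constants in the upper bounds and in Theorem 3 have not been optimized. The separations between controller classes should therefore be read as statements about large $n$.

## VII. Conclusion

The coupling margin of system (1) has been determined up to polynomial factors for arbitrary state feedback and for LTI output feedback with an exact sensor. For LTI control with a fixed sensitivity error, it has been determined up to exponential factors. It is factorially small, and time variation of the sensitivity squares the loss. Under time-varying sensitivity and a fixed dwell time, no time-triggered controller avoids a factorial loss, whereas triggering on zero crossings does. Two questions remain open here: the exact exponential rate for nonlinear output feedback, and whether the time-triggered bound is attained.

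## Appendix I

*Proof of Lemma 1.* Put $u(z)=U(e^z)$, $v(z)=V(e^z)$ and $P=u+v$. Then $|P|\le1$ for $|\operatorname{Im}z|<\pi/2$. Let $\delta=1/(4p)$ and $a=\pi/2-2\delta$.

Fix $z$ with $|\operatorname{Im}z|\le a$. On the disc of radius $\delta$ about $z$, the cosine of the imaginary part is at least $\sin\delta\ge1/(2\pi p)$. By (4), on this disc,
$$
|u|\le9pMe^{p\operatorname{Re}z},\qquad|v|\le9pMe^{-p\operatorname{Re}z}.
$$
The Wronskian of $u$ and $v$ has the two representations
$$
W=u'P-uP'=vP'-v'P.
$$
Applying Cauchy's estimate to each of them gives
$$
|W(z)|\le72p^2Me^{-p|\operatorname{Re}z|},\qquad|\operatorname{Im}z|\le a.
$$

Thus $\ln|W|$ is subharmonic and bounded above in the strip. Seen from a real point, the harmonic measures on the two boundary lines have the combined density
$$
k(\xi)=\frac1{2a\cosh(\pi\xi/2a)},
$$
where $\xi$ is the horizontal offset. This density is even, so for real $x$,
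$$
\int|x+\xi|\,k(\xi)\,d\xi\ge\int|\xi|\,k(\xi)\,d\xi=\frac{2a}\pi\cdot\frac{4G}\pi=\Big(1-\frac1{\pi p}\Big)\frac{4G}\pi.
$$
Poisson's inequality now yields $|W(x)|\le Cp^2M\beta^{-2p}$ for all real $x$.

For $|x|\le\ln4$, the support condition gives $P(x)\ge e^{-1}$. Since $(u/P)'=W/P^2$,
$$
1=\frac{u}{P}(-\ln4)+\frac{v}{P}(\ln4)+\int_{-\ln4}^{\ln4}\frac{W}{P^2}\,dx.
$$
Taking moduli gives $1\le2eM4^{-p}+Cp^2M\beta^{-2p}$. The lemma follows because $\beta^2<4$. ∎

## Appendix II

*Proof of Lemma 2.* We use the two-constants theorem [19]. It states that a holomorphic function bounded by $1$ in a domain, and by $\epsilon$ on a boundary set of harmonic measure $m$ at a point, has modulus at most $\epsilon^m$ at that point.

Put $r=\sqrt{a\Omega}$ and $t=\sqrt{a/\Omega}\le1/6$. Then $r\ge6a\ge2\sigma_0$.

The map $s\mapsto\sqrt{s^2-a^2}$ takes $\mathbb C_+\setminus(0,a]$ onto $\mathbb C_+$. It takes the two sides of the slit onto the segment between $\pm\mathrm ja$. The slit therefore has harmonic measure $\frac2\pi\arcsin(a/r)\ge t/4$ at $r$. Applying the theorem to $(\zeta-\zeta_1)/2$ gives
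$$
|\zeta(r)-\zeta_1|\le2e^{-pt/4}.
$$

In the half-plane $\operatorname{Re}s>\sigma_0$, the boundary set $|\nu|\ge\Omega$ has harmonic measure $\frac2\pi\arctan\frac{r-\sigma_0}\Omega\ge t/4$ at $r$. Hence $|\zeta(r)|\le e^{-pt/4}$. Adding the two estimates gives $\zeta_1\le3e^{-pt/4}$. ∎

## Appendix III

*Proof of Lemma 3.* The closed-loop coefficients are locally Lipschitz and have linear growth. Solutions therefore exist and have locally bounded second moments. For a finite horizon $t$ and $\lambda\ge0$, define
$$
\|z\|_\lambda^2=E\int_0^te^{2\lambda\tau}\|z(\tau)\|^2d\tau,\qquad X=\max_i\|x_i\|_\lambda,\qquad X_1=\max_i\|x_{i,1}\|_\lambda.
$$
By (2) and Minkowski's inequality, each total coupling $f_k$ and each $\phi_k$ has norm at most $\hbar X$. Each sensor error has norm at most $\bar\theta X_1$.

First let $\lambda=0$. The transfer functions in the lemma have $H_\infty$ norm at most $\Gamma$. Their $H_2$ norms are also at most $\Gamma$, since $\frac1{2\pi}\int_{\mathbb R}\min\{1,\nu^{-2}\}\,d\nu<1$. Apply Plancherel's theorem to the drift terms and Itô's isometry to the diffusion terms. This gives
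$$
\begin{aligned}
X_1&\le\gamma X_1+2n\Gamma\hbar X+cR,\\
X&\le\sqrt n\,\big(\bar\theta\Gamma X_1+2n\Gamma\hbar X\big)+cR.
\end{aligned}
$$
Here $R$ is the largest norm of a local initial closed-loop state, and $c$ depends only on the nominal loops. Eliminating $X_1$ and using (5) yields $X\le c'R$, uniformly in $t$ and in the uncertainties.

For $\lambda>0$, the same argument uses the transfer functions shifted by $\lambda$. Their norms are continuous at $\lambda=0$, and (5) is strict. The bound on $X$ therefore persists for some $\lambda>0$ below the nominal decay rate.

All inputs of the nominal loops then have $\|\cdot\|_\lambda$ norm bounded by a multiple of $R$. Variation of constants, the Cauchy–Schwarz inequality and Itô's isometry bound the second moment of each local closed-loop state by $c''e^{-2\lambda t}R^2$. ∎

## Appendix IV

*Proof of Lemma 4.* a) Let $z\in\mathbb C$ lie within distance $n$ of $[0,5nh]$. The moduli of the Lagrange basis polynomials at $z$ sum to at most
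$$
\sum_{l=0}^m\frac{((5h+1)n)^m}{h^m\,l!\,(m-l)!}=\frac{(2(5+1/h)n)^m}{m!}\le L.
$$
Cauchy's estimate on circles of radius $n$ gives the claim, because $k!\le n^k$ for $k\le n$.

b) The steering condition is
$$
\int_0^{nh}e^{-A\tau}e_n\,u(\tau)\,d\tau=e^{-Anh}\xi'-\xi.
$$
It prescribes the moments $\mu_k=\int_0^{nh}\tau^ku(\tau)\,d\tau/k!$ for $0\le k<n$, with $|\mu_k|\lesssim\|\xi\|+\|\xi'\|$.

Let $u_l$ be the value of the input on $[lh,(l+1)h)$. Let $Q_l$ be the polynomial of degree at most $n$ that equals $0$ at $0,h,\dots,lh$ and $1$ at $(l+1)h,\dots,nh$. Then
$$
u_l=\int_0^{nh}\dot Q_l\,u\,d\tau=\sum_{k=0}^{n-1}Q_l^{(k+1)}(0)\,\mu_k.
$$
The linear map $(u_l)\mapsto(\mu_k)$ on $\mathbb R^n$ is thus injective, hence bijective. Part a) gives $|u_l|\le L\sum_k|\mu_k|$. ∎
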